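\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[prop]{Definition}

\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sil}{Sil}
\def\egaldef{\stackrel{\mbox{\tiny def}}{=}}

\title{Prescribing the stability of multiple Belief Propagation fixed points
by extension of the graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
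The stability condition of Martin, Lasgouttes and Furtlehner for a fixed point
of belief propagation gets harder to meet as the factor graph grows. We ask what
growth does to stability itself when the beliefs are kept fixed. We show that
the only eigenvalues of the Jacobian that must survive are those of the modes
which leave all single node beliefs unchanged. The rest of the spectrum can be
prescribed to any accuracy, independently at finitely many fixed points, without
creating short cycles or changing the law of the original variables. In a
pairwise model, one can thus choose freely which of these fixed points are
stable. We also solve the problem for homogeneous pairwise systems, where only
the graph can be chosen: outside the unit disc, and up to an arbitrarily small
error, the non-backtracking spectrum is constrained only by conjugation symmetry
and the Perron--Frobenius theorem. In particular, there are graphs of
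arbitrarily large girth and Perron eigenvalue whose other non-backtracking
eigenvalues all have modulus at most $1+\eps$.
\end{abstract}

\section{Introduction}

Let $\x=\{x_i,i\in\V\}$ be a finite family of variables with values in
$\{1,\ldots,q\}$, $q\ge2$, distributed according to a Markov random field
\begin{equation}\label{eq:joint}
 p(\x)\propto\prod_{i\in\V}\phi_i(x_i)\prod_{a\in\F}\psi_a(\x_a).
\end{equation}
Each factor $a\in\F$ involves a subset $\x_a$ of the variables, and all the
potentials $\phi_i$, $\psi_a$ are strictly positive. The factor graph has edge
set $\E=\{(a,i):i\in a\}$. The model is \emph{pairwise} when every factor has
degree~$2$. The length of a path or a cycle will always mean its number of
factors.

Belief propagation (BP) \cite{Pearl} estimates the marginals of
\eqref{eq:joint}. Its fixed points are the stationary points of the Bethe free
energy \cite{YFW}, and the stable ones are local minima \cite{Heskes,WaFu}. Weak
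interactions guarantee convergence to a single fixed point \cite{MK}. In
general there may be several, which is useful for storing patterns
\cite{FuLaAu}. Any positive compatible beliefs are those of a fixed point for
suitable potentials, but this fixed point may be unstable \cite{PAM}.

Martin, Lasgouttes and Furtlehner \cite{MLF} proved that a fixed point is stable
as soon as
\begin{equation}\label{eq:MLF}
 \lambda_1\mu_2<1,
\end{equation}
where $\lambda_1$ is the Perron eigenvalue of the non-backtracking matrix $A$ of
the graph and $\mu_2$ is the largest maximal correlation between neighbors under
the beliefs. The condition is sharp for homogeneous systems. They read it as
saying that a stable fixed point can carry less correlation when the graph has
more connections. Condition \eqref{eq:MLF} is indeed inherited by every subgraph
equipped with the same beliefs. We ask how much of this is true of stability
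itself: \emph{which instabilities of a fixed point persist in every larger model
that contains it?}

Theorem~\ref{thm:main} gives the answer. Some eigenvalues, which we call silent,
persist in every extension, and all the others can be placed at will. This can
be done at several fixed points at once, with a different spectrum at each and
with no change to the law \eqref{eq:joint}. In a pairwise model the silent
eigenvalues are inside the unit disc, so every fixed point can be stabilized.

For homogeneous systems the question becomes an inverse eigenvalue problem for
$A$, which Theorem~\ref{thm:hom} solves, up to approximation, outside the unit
disc. The expected size of the second eigenvalue of $A$ is at least
$\sqrt{\lambda_1}$, as for regular graphs. Bordenave, Lelarge and Massouli\'e
\cite{BLM} conjectured this bound for Erd\H{o}s--R\'enyi graphs. McKenzie
\cite{McK} recently proved it. More generally, under an exponential moment
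condition on the degrees, he obtained the bound $\sqrt\beta-o(1)$ when the
universal cover of the local limit has branching number $\beta>1$. Our theorem
shows that no bound in terms of $\lambda_1$ and the girth can improve on the
trivial value~$1$. Its closest relatives are the theorems of Boyle and Handelman
\cite{BH} and of Kim, Ormes and Roush \cite{KOR} on the nonzero spectra of
nonnegative matrices. These concern directed graphs, whereas a path added to an
undirected graph carries messages both ways.

Several ideas are borrowed. Silent modes are the uncontrollable modes of pole
assignment \cite{Wonham}. Stabilization through interpolation by invertible
functions goes back to \cite{YBL}, and delayed feedback which vanishes on its
target to \cite{Pyragas}. Coding paths by power series is the method of
\cite{KOR}, and obtaining integer coefficients by multiplying with a zero-free
function is a device found in \cite{Harbater}.

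Section~\ref{sec:bp} fixes the notation for BP and its Jacobian.
Section~\ref{sec:ext} describes the subgraphs that will be attached to the model
and computes their effect on the dynamics. The two theorems are stated and
proved in Section~\ref{sec:stab}, and Section~\ref{sec:concl} discusses their
limits.

\section{The belief propagation algorithm}\label{sec:bp}

We use parallel updates without damping:
\[
 m_{a\to i}(x_i)\gets\sum_{\x_{a\setminus i}}\psi_a(\x_a)
 \prod_{j\in a\setminus i}n_{j\to a}(x_j),\qquad
 n_{i\to a}\egaldef\phi_i\prod_{a'\ni i,\,a'\ne a}m_{a'\to i}.
\]
The beliefs are the probability distributions
\begin{equation}\label{eq:beliefs}
 b_i\propto\phi_i\prod_{a\ni i}m_{a\to i},\qquad
 b_a\propto\psi_a\prod_{i\in a}n_{i\to a}.
\end{equation}
As in \cite[Sections 3 and 4.3]{MLF}, messages are positive and defined up to
multiplicative constants. A fixed point is then determined by its beliefs $b$,
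and $b_i$ is a marginal of $b_a$ whenever $i\in a$.

Fix such a $b$. Let $\Hc_i$ be the space of functions $f(x_i)$ with mean
$\langle f\rangle_{b_i}=0$, with the scalar product of $L^2(b_i)$. We identify
it with the space of functions modulo constants, and set
\[
 \X\egaldef\bigoplus_{i\in\V}\Hc_i,\qquad
 \Y\egaldef\bigoplus_{(a,i)\in\E}\Hc_i .
\]
Operators are written in real orthonormal bases adapted to these sums. For
$i,j\in a$, conditional expectation given $x_i$ under $b_a$ is a map
$B^{(iaj)}:\Hc_j\to\Hc_i$, whose transpose is $B^{(jai)}$. The constant $\mu_2$
is the largest norm of these maps for $i\ne j$, and $\mu_2<1$ because $b_a>0$.
Define $S:\X\to\Y$ and the symmetric operator $W:\Y\to\Y$ by
\[
 (Sf)_{ai}\egaldef f_i,\qquad
 (Wv)_{ai}\egaldef\sum_{j\in a\setminus i}B^{(iaj)}v_{aj}.
\]
The Jacobian of BP, acting on logarithms of messages modulo constants, is
\cite[Section 4]{MLF}
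\begin{equation}\label{eq:J}
 J=W(SS\T-I).
\end{equation}
We call $b$ \emph{stable} when the spectral radius $\rho(J)$ is less than $1$.

Let $P_w$ be the orthogonal projection on $\ker(W-w)$, let
$R_w\egaldef S\T P_wS$, and let $r_w$ be the rank of $R_w$. The spectrum of $J$
will be studied through the symmetric matrix
\begin{equation}\label{eq:H}
 H(z)\egaldef I-S\T zW(I+zW)^{-1}S=I-\sum_{w}\frac{zw}{1+zw}R_w .
\end{equation}
Here and below, $w$ runs over the nonzero eigenvalues of $W$.

A \emph{list} is a finite multiset $\Lambda$ of nonzero complex numbers which is
invariant under conjugation. It may be empty. We write
$\pi_\Lambda(z)\egaldef\prod_{\ell\in\Lambda}(1-\ell z)$.

\begin{defin}
Let $r\ge0$ and let $\Lambda$ be a list whose entries have modulus larger than
$r$. The spectrum of a matrix is \emph{$(r,\eps)$-close} to $\Lambda$ if,
counted with algebraic multiplicity, it consists of one eigenvalue within $\eps$
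of each entry of $\Lambda$, together with eigenvalues of modulus at most
$r+\eps$.
\end{defin}

A \emph{unit} is a holomorphic function without zeros, and a holomorphic
function is \emph{real} if its Taylor coefficients at $0$ are. By Hurwitz's
theorem, if $\det(I-zM_n)$ converges locally uniformly in $|z|<1/r$ to
$\pi_\Lambda$ times a unit, then the spectrum of $M_n$ is $(r,\eps)$-close to
$\Lambda$ for large $n$. For $r=0$ the domain is the whole plane.

\section{Extensions and message dynamics}\label{sec:ext}

An \emph{extension} of the model is obtained by adding variables and factors,
with strictly positive potentials, while keeping the old potentials. A fixed
point of the extension \emph{extends} $b$ if it has the same beliefs as $b$ at
all the old variables and factors. Throughout, $g\ge3$ is an integer, which will
bound from below the length of the new cycles.

A perturbation $v\in\Y$ of the messages changes the logarithms of the single
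node beliefs by $S\T v$, to first order. This motivates the following notion.

\begin{defin}
The \emph{silent list} $\Sil(b)$ contains $-w$ with multiplicity
\[
 s_w\egaldef\dim\bigl(\ker(W-w)\cap\ker S\T\bigr)=\dim\ker(W-w)-r_w .
\]
We denote by $\rho_*(b)$ the largest modulus in $\Sil(b)$, or $0$ if this list
is empty.
\end{defin}

Our extensions are made of one kind of component. Fix a function $\sigma$ on
$\{1,\ldots,q\}$ with mean $0$ and variance $1$ under the uniform law.

\begin{defin}
A \emph{relay} is a finite factor tree whose leaves are variables, whose inner
variables have degree $2$, and whose factors have degree $2$ or $3$. Any two
leaves are at distance at least $g$. Each leaf $r$ carries a real function
$f_r$, and each inner variable $v$ carries $f_v=\sigma$ and $\phi_v=1$. The
factors are
\[
 \psi_c=1+\theta_c\prod_{v\in c}f_v(x_v)>0,
\]
and the \emph{weight} of the relay is $\tau\egaldef\prod_c\theta_c$. The relay
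is attached to a model by identifying each leaf $r$ with a variable $i_r\in\V$.
The $i_r$ need not be distinct.
\end{defin}

Expand $\prod_c\psi_c$ as a sum over subsets of factors, and average over the
inner variables. A term vanishes if it contains exactly one of the two factors
next to some inner variable. Since the tree is connected, only the empty and the
full subsets remain, and the average is
\begin{equation}\label{eq:average}
 1+\tau\prod_rf_r(x_{i_r}).
\end{equation}

Given a fixed point $b$, call a leaf \emph{centered} if
$\langle f_r\rangle_{b_{i_r}}=0$. A relay is \emph{idle} at $b$ if at least
three of its leaves are centered. It is \emph{active} at $b$ if two leaves are
centered, their functions have norm $1$, and the functions of all the other
leaves have mean $1$. For an active relay $T$, we regard the two centered
functions as vectors $f_T,f'_T\in\X$, and we set $\omega_T\egaldef\tau z^k$,
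where $k$ is the distance between their leaves.

\begin{lem}\label{lem:relay}
Attach finitely many relays, each of them idle or active at $b$. Then $b$
extends to a fixed point whose Jacobian $J'$ satisfies
\begin{equation}\label{eq:det}
 \det(I-zJ')=\det(I+zW)\prod_{T\text{ active}}(1-\omega_T^2)\;
 \det\Bigl(H(z)+\sum_{T\text{ active}}\Sigma_T(z)\Bigr),
\end{equation}
where, dropping the index $T$ on the right,
\[
 \Sigma_T\egaldef
 \frac{\omega^2(ff\T+f'{f'}\T)-\omega(f{f'}\T+f'f\T)}{1-\omega^2}.
\]
\end{lem}

Without relays, this is the Ihara--Bass formula in the weighted form of
\cite{WaFu}.

\begin{proof}
Suppose that fixed probability vectors $n_r$ enter a relay at its leaves. As the
relay is a tree, they determine its messages. By \eqref{eq:average}, the message
sent to the leaf $r$ is proportional to
\begin{equation}\label{eq:out}
 1+\tau f_r\prod_{r'\ne r}\langle f_{r'}\rangle_{n_{r'}} .
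\end{equation}
When $n_r=b_{i_r}$, at least two leaves are centered, so all these messages are
constant. The old messages therefore still solve the fixed point equations, and
the messages entering the relays are indeed the $b_{i_r}$. This is the required
fixed point.

Now replace $n_{r'}$ by a vector proportional to $b_{i_{r'}}e^{tv}$, with
$v\in\Hc_{i_{r'}}$ and $r'\ne r$. The derivative at $t=0$ of the logarithm of
\eqref{eq:out} is
\begin{equation}\label{eq:transfer}
 \tau f_r\,\langle f_{r'}v\rangle_{b_{i_{r'}}}
 \prod_{r''\ne r,r'}\langle f_{r''}\rangle_{b_{i_{r''}}} .
\end{equation}
It vanishes unless the relay is active and $r,r'$ are its centered leaves. In
that case the last product equals $1$.

The block of $J'$ indexed by the messages sent to inner variables is nilpotent,
since it describes non-backtracking propagation on a forest. We can thus
eliminate these messages from $I-zJ'$ by a Schur complement without changing the
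determinant. There is a single non-backtracking path from $r'$ to $r$ in a
relay, and none from $r$ to itself. By the chain rule, this path contributes
\eqref{eq:transfer}, multiplied by one power of $z$ for each of its factors. The
Schur complement is therefore
\[
 I-\widehat W(\widehat S\widehat S\T-I),\qquad
 \widehat W\egaldef zW\oplus\bigoplus_TW_T ,
\]
where $\widehat S$ is defined like $S$ with one more component for each leaf.
For an idle relay $W_T=0$. For an active one $W_T=\omega_TX_T$, where $X_T$
exchanges the two unit vectors carried by the centered leaves and vanishes on
their orthogonal complement. The determinant equals
\[
 \det(I+\widehat W)\,
 \det\bigl(I-\widehat S\T(I+\widehat W)^{-1}\widehat W\widehat S\bigr).
\]
Since $\det(I+\omega X_T)=1-\omega^2$ and
$(I+\omega X_T)^{-1}\omega X_T=(\omega X_T-\omega^2X_T^2)/(1-\omega^2)$, this is
\eqref{eq:det}.
\end{proof}

\section{Local stability of extended fixed points}\label{sec:stab}

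We first allow arbitrary potentials on the new factors. We then impose the same
interaction on every edge, so that only the graph remains to be chosen.

\subsection{Arbitrary potentials and multiple fixed points}

\begin{theo}\label{thm:main}
Let $(b^\alpha)$ be a finite family of distinct fixed points of the model
\eqref{eq:joint}.
\begin{enumerate}
\item[(i)] In any extension, the spectrum of the Jacobian at a fixed point which
extends $b^\alpha$ contains $\Sil(b^\alpha)$.
\item[(ii)] Choose a list $\Lambda_\alpha$ for each $\alpha$, and let $\eps>0$.
There is one extension in which every $b^\alpha$ extends to a fixed point whose
Jacobian has a spectrum $(0,\eps)$-close to $\Sil(b^\alpha)\cup\Lambda_\alpha$.
In this extension, the marginal law of the old variables is exactly $p$, every
new cycle has length at least $g$, and the new factors have degree at most $3$
and are uniformly within $\eps$ of $1$.
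\end{enumerate}
For a single fixed point, and without the requirement on the law, the new
factors can be taken pairwise.
\end{theo}

Consequently, the infimum of $\rho(J')$ over all the extensions of a fixed point
$b$ is exactly $\rho_*(b)$, and
\[
 b\text{ has a stable extension}\iff\rho_*(b)<1 .
\]
In a pairwise model, $\rho_*(b)\le\|W\|=\mu_2<1$. Taking $\Lambda_\alpha$ empty
for some $\alpha$ and equal to $\{2\}$ for the others, we make any chosen subset
of the $b^\alpha$ stable and the rest unstable. In any model, if no two blocks
of $W$ belonging to different factors share a nonzero eigenvalue, then
$\rho_*(b)=0$, because $S\T$ is injective on each block.

With larger factors the obstruction does occur. Take $x_i=\pm1$, $\phi_i=1$ and
$\psi_a=1+\mu(x_ix_j+x_ix_k+x_jx_k)$ for $a=\{i,j,k\}$, with $\frac12<\mu<1$ and
$|\F|>|\V|$. Constant messages form a fixed point. There are numbers $c_a$, not
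all zero, with $\sum_{a\ni i}c_a=0$ for every $i$. The vector $v_{ai}=c_ax_i$
shows that $-2\mu$ is silent, so no extension of this fixed point is stable.

By Lemma~\ref{lem:relay}, relays add to $H$ a symmetric term of order $z^g$. The
next lemma finds the term that we need.

\begin{lem}\label{lem:interp}
Assume that $|\V|>|\E|$ and let $\Lambda$ be a list. There is a real entire
function $\Sigma(z)=O(z^g)$, with values in symmetric matrices, such that
\[
 \det(H+\Sigma)=\pi_\Lambda(z)\prod_w(1+zw)^{-r_w}\times(\text{an entire unit}).
\]
\end{lem}

\begin{proof}
We have $\sum_wr_w\le\dim\Y<\dim\X$. Hence there is a diagonal matrix $D(z)$ on
$\X$ with $r_w$ entries equal to $(1+zw)^{-1}$ for each $w$, one entry equal to
$\pi_\Lambda(z)$, and the others equal to $1$. Let $\Pi_w$ be the projection on
the $r_w$ coordinates assigned to $w$.

Since $R_w$ is positive semidefinite of rank $r_w$, there is a real invertible
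$U_w$ with $U_w\T\Pi_wU_w=R_w$. Changing the sign of a row if necessary, we may
assume $\det U_w>0$. The polar decomposition then gives real matrices $X_w,Y_w$
with $U_w=e^{X_w}e^{Y_w}$. Near $z=0$, put $U_0\egaldef D^{-1/2}H^{1/2}$. This
function is real and holomorphic, $U_0(0)=I$, and $U_0\T DU_0=H$.

By Hermite interpolation, choose real matrix polynomials $X,Y$ such that
\[
 X=\log U_0+O(z^g),\quad Y=O(z^g),\quad X(-1/w)=X_w,\quad Y(-1/w)=Y_w .
\]
Let $U\egaldef e^Xe^Y$ and $\Sigma\egaldef U\T DU-H$. Then $\Sigma=O(z^g)$. At
$z=-1/w$, both $U\T DU$ and $H$ have principal part $R_w/(1+zw)$, so $\Sigma$ is
entire. Finally $\det(H+\Sigma)=(\det U)^2\det D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take $v\in\ker(W-w)\cap\ker S\T$ and extend it by zero on the new
edges. The operator $W'$ of the extension has one block per factor, and the old
blocks are unchanged. Thus $W'v=wv$ and ${S'}\T v=0$, and \eqref{eq:J} gives
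$J'v=-wv$.

For (ii), first add isolated uniform variables until $|\V|>|\E|$. This does not
change the silent lists. We proceed in three steps.

\emph{Separating the fixed points.} Let $\alpha\ne\beta$. By \eqref{eq:beliefs},
$\log(b^\alpha_a/b^\beta_a)$ is a sum of functions of one variable. If all the
single node beliefs agreed, we would have
$\sum_{\x_a}(b_a^\alpha-b_a^\beta)\log(b_a^\alpha/b_a^\beta)=0$ for every $a$,
hence $b^\alpha=b^\beta$. So $b_i^\alpha\ne b_i^\beta$ for some $i$. These two
probability vectors are linearly independent, and there is a function
$h_{\alpha\beta}(x_i)$ with mean $1$ under $b^\alpha_i$ and mean $0$ under
$b^\beta_i$.

\emph{Placing the spectra.} Let $\Sigma^\alpha$ be given by
Lemma~\ref{lem:interp} for $b^\alpha$ and $\Lambda_\alpha$. At this fixed point,
\begin{equation}\label{eq:target}
 \det(I+zW)\det(H+\Sigma^\alpha)
 =\pi_{\Lambda_\alpha}(z)\prod_w(1+zw)^{s_w}\times(\text{an entire unit}).
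\end{equation}
A Taylor polynomial of $\Sigma^\alpha$ is a finite sum of terms
$cz^k(f{f'}\T+f'f\T)$, where $c\in\R$, $k\ge g$, and $f,f'$ are basis vectors of
the space $\X$ of $b^\alpha$. For each term, attach $n$ copies of a relay of
weight $-c/n$ with the following leaves:
\begin{itemize}
\item two leaves at distance $k$, carrying $f$ and $f'$;
\item for each $\beta\ne\alpha$, three leaves carrying $h_{\alpha\beta}$.
\end{itemize}
Such a relay is a path of length $k$, with the leaves of the second kind placed
on a tree with long branches hanging from one factor of the path. For a single
fixed point it is just the path. The shapes do not depend on $n$. We give all
the $\theta_c$ of a relay the same modulus, so that its factors tend to $1$ as
$n\to\infty$.

These relays are active at $b^\alpha$ and idle at every other $b^\beta$. We
attach them for all $\alpha$ at once. In formula \eqref{eq:det} for $b^\alpha$,
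only the relays built for $\alpha$ appear. As $n\to\infty$, uniformly on bounded
sets, the sum of the $\Sigma_T$ over $n$ copies tends to
$cz^k(f{f'}\T+f'f\T)$, and $(1-c^2z^{2k}/n^2)^n$ tends to $1$.

Fix a circle $|z|=R$ enclosing all the points $-1/w$. Taking the Taylor
polynomials of high degree and then $n$ large, we make each polynomial
$\det(I-zJ')$ as close as we wish to the entire function \eqref{eq:target} on
this circle. By the maximum principle, it is as close inside. Since $R$ is
arbitrary, Hurwitz's theorem gives the claim on the spectra.

\emph{Restoring the law.} By \eqref{eq:average}, the law of $\x$ is now
proportional to $p(\x)\Xi(\x)$ for some positive function $\Xi$. Fix $o\in\V$.
For each configuration $\xi$, consider a relay with one leaf
$\one_{\{x_i=\xi_i\}}$ for each $i\in\V$ and, for each $\alpha$, three leaves
carrying
\[
 \frac{\one_{\{x_o=\xi_o\}}-b_o^\alpha(\xi_o)}{1-b_o^\alpha(\xi_o)} .
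\]
It is idle at every $b^\alpha$, and it multiplies the law by
$1+\tau\one_{\{\x=\xi\}}$. Attach $n'$ copies of it with
$(1+\tau)^{n'}=1/\Xi(\xi)$, where $n'$ is so large that the factors are positive
and within $\eps$ of $1$. Once this is done for every $\xi$, the law of $\x$ is
$p$, and by Lemma~\ref{lem:relay} none of the polynomials $\det(I-zJ')$ has
changed.

Every new cycle crosses a relay from one leaf to another, so its length is at
least $g$.
\end{proof}

The proof gives no useful bound on the size of the extension. For stabilization
alone on a sparse graph, a linear size is enough.

\begin{prop}\label{prop:size}
Let $b$ be a fixed point of a pairwise model whose variables have degree at most
$d$, with $b_a\ge\beta>0$ for all $a$. Then $b$ has a stable pairwise extension,
without new cycles shorter than $g$, with at most $C|\V|$ variables and degrees
at most $C$. The constant $C$ depends only on $q,d,\beta,g$.
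\end{prop}

\begin{proof}
All constants below depend only on $q,d,\beta,g$. By compactness
$\|W\|\le\mu$ for a constant $\mu<1$. For $k\ge1$, the coefficient of $z^k$ in
$H$ therefore has norm at most $d\mu^k$, and it only couples equal or adjacent
variables. Let $X$ be the Taylor polynomial of degree $g-1$ of $\log H$, and let
$\Sigma\egaldef e^X-H=O(z^g)$. The norm of $X$ is bounded by a constant on
$|z|\le2$. Hence so is that of $(H+\Sigma)^{-1}=e^{-X}$, and the coefficients
$\Sigma_k$ decay geometrically. Moreover $\Sigma_k$ only couples variables at
distance at most $k$.

Truncate $\Sigma$ at a large constant degree, and realize each term by $n$ paths
as above. Each variable takes part in a bounded number of terms, so this
replacement has an error $O(1/n)$ in operator norm on $|z|\le1$. The basis
functions are bounded by $\beta^{-1/2}$. For a large constant $n$, the new
factors are thus positive and \eqref{eq:det} has no zero in $|z|\le1$.
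\end{proof}

\subsection{Homogeneous systems}

Let $G$ be a finite simple graph, viewed as a pairwise factor graph. Its
non-backtracking matrix $A(G)$ is indexed by $\E$. The entry $(ai,a'j)$ is $1$
if $j\in a\cap a'$, $j\ne i$ and $a'\ne a$, and $0$ otherwise. Let
$\lambda_1(G)$ be its spectral radius. When all the kernels $B^{(iaj)}$ equal
the same $B$, we have $J=A(G)\otimes B$.

We also consider systems which are homogeneous up to sign. If each edge $a$ has
a sign $e_a$, we multiply the rows $ai$ of $A(G)$ by $e_a$. For $x_i=\pm1$,
$\phi_i=1$ and
\begin{equation}\label{eq:ising}
 \psi_a=1+e_a\mu\,x_ix_j,\qquad 0<\mu<1,
\end{equation}
constant messages form a fixed point, with $\mu_2=\mu$ and $J=\mu A(G)$.

An \emph{enlargement} of $G$ is obtained by adding isolated vertices, and then
paths of length at least $g$ with new inner vertices. The two ends of a path may
coincide. It is a simple graph, it contains $G$ as an induced subgraph, and its
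new cycles have length at least $g$.

\begin{theo}\label{thm:hom}
Let $\eps>0$ and let $\Lambda$ be a list whose entries have modulus larger
than~$1$.
\begin{enumerate}
\item[(i)] Every signed graph has a signed enlargement $G'$ such that the
spectrum of $A(G')$ is $(1,\eps)$-close to $\Lambda$.
\item[(ii)] Let $G$ be a graph without signs, and let $\lambda$ be larger than
$1$, than $\lambda_1(G)$ and than all the moduli in $\Lambda$. Then $G$ has a
connected enlargement $G'$, without signs and of minimum degree at least $2$,
such that the spectrum of $A(G')$ is $(1,\eps)$-close to
$\{\lambda\}\cup\Lambda$.
\end{enumerate}
\end{theo}

Take $\Lambda$ empty in (i), and start from a regular graph of large degree and
girth. For every $\mu<1$, we obtain a model \eqref{eq:ising} with a stable fixed
point on a graph whose girth and unsigned Perron eigenvalue $\lambda_1$ are as
large as we wish. The condition $\lambda_1\mu_2\le1$, which is necessary with
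one kernel \cite{MLF}, thus has no counterpart with two.

By the Perron--Frobenius theorem, the hypotheses on $\lambda$ in (ii) are
necessary, up to the strictness of the inequalities. With $\Lambda$ empty and
$G$ a single vertex, we obtain for every $\lambda>1$ connected graphs of
arbitrarily large girth with
\[
 |\lambda_1-\lambda|\le\eps,\qquad
 |\ell|\le1+\eps\quad\text{for every other eigenvalue $\ell$ of $A$.}
\]
The radius $1$ is optimal: $A$ has trace zero, and its nonzero eigenvalues have
modulus at least $1$ \cite{KS}. This does not conflict with \cite{McK}, because
the local limit of these graphs as $g\to\infty$ is a line.

We first rewrite Lemma~\ref{lem:relay} for the model \eqref{eq:ising}, in the
variable $u=\mu z$, keeping the name $H$ for the matrix \eqref{eq:H}. Let $G$
have $n$ vertices and signed adjacency matrix $N_1$, and put
$\Delta(N)\egaldef\diag(\sum_j|N_{ij}|)$. Then
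\[
 H(u)=I-\frac{uN_1-u^2\Delta(N_1)}{1-u^2}.
\]
Let $N_k$, $k\ge g$, be finitely many symmetric matrices with even integer
entries. Join $i\ne j$ by $|(N_k)_{ij}|$ paths of length $k$, and $i$ to itself
by $|(N_k)_{ii}|/2$ such paths. On each path, let the product of the signs be
the sign of the corresponding entry. These paths are active relays. If $p_k$ is
the number of those of length $k$, then
\begin{multline}\label{eq:paths}
 \det(I-uA(G'))=(1-u^2)^{|\F|}\prod_{k\ge g}(1-u^{2k})^{p_k}\\
 \times\det\Bigl(H-\sum_{k\ge g}\frac{u^kN_k-u^{2k}\Delta(N_k)}{1-u^{2k}}\Bigr).
\end{multline}
The coefficients at our disposal are now integers, and in (ii) they must be
nonnegative. The next two lemmas deal with these two constraints. Taylor
coefficients are denoted by subscripts.

\begin{lem}\label{lem:round}
Let $\eta\ge1$, and let $M=\sum_{k\ge g}M_ku^k$ be real, symmetric and
convergent in $|u|<1/\eta$. There are signed enlargements $G'$ of $G$ for which
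$\det(I-uA(G'))$ converges, locally uniformly in this disc, to $\det(H-M)$ times
a unit.

Suppose in addition that $\delta\egaldef n\sum_{k\ge g}\eta^{-k}\le1/(20n)$, and
that there are numbers $c_k$ such that, for all $k\ge g$ and all $i,j$,
\begin{equation}\label{eq:margin}
 c_k\ge\eta^k,\qquad c_{k+1}\ge\eta c_k,\qquad c_k\le(M_k)_{ij}\le3c_k .
\end{equation}
Then all the new edges can be taken positive, and any two vertices of $G$, equal
or not, are joined by a new path.
\end{lem}

\begin{proof}
Let $F\egaldef H-M$ and $V\egaldef\exp(\sum_{k\ge g}X_ku^k)$, where the $X_k$
are symmetric with entries in $[0,1)$. Then $V$ is symmetric, holomorphic and
invertible in the unit disc. As $F_0=I$, the coefficient of $u^k$ in $VFV$ is
$2X_k$ plus a symmetric matrix which only depends on $F$ and on the $X_j$ with
$j<k$. We can thus choose the $X_k$ successively so that
\[
 \widehat M\egaldef H-VFV=O(u^g)
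\]
has even integer coefficients. Define the $N_k$ by
\begin{equation}\label{eq:invert}
 \widehat M=\sum_{k\ge g}\frac{u^kN_k-u^{2k}\Delta(N_k)}{1-u^{2k}} .
\end{equation}
This says that $N_k-\widehat M_k$ is a sum, over the divisors $d$ of $k$ with
$g\le d<k$, of one term $-N_d$ or $\Delta(N_d)$. So the $N_k$ are determined
recursively, and they are symmetric with even integer entries. With $\|\cdot\|$
the largest absolute row sum,
\begin{equation}\label{eq:divisors}
 \|N_k-\widehat M_k\|\le\sum_{g\le d\le k/2}\|N_d\| .
\end{equation}
Let $t>\eta$. We have $\|\widehat M_k\|=O(t^k)$, and
$\sum_{d\le k/2}t^d\le t^k/2$ for large $k$. By induction $\|N_k\|=O(t^k)$. Hence
the series \eqref{eq:invert} and the product $\prod_k(1-u^{2k})^{p_k}$ converge
locally uniformly in $|u|<1/\eta$, the latter to a unit. Apply \eqref{eq:paths}
to $N_g,\ldots,N_L$ and let $L\to\infty$. Since
$\det(H-\widehat M)=(\det V)^2\det F$, the first claim follows.

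Now assume \eqref{eq:margin}. We have $\|H_j\|\le n$ for every $j$, and
therefore $\|F_j\|\le4n\eta^{j-k}c_k$ whenever $k\ge g$ and $0\le j\le k$. Also
$\|X_k\|\le n$, so $\sum_j\|V_j\|\eta^{-j}\le e^\delta$. It follows that
\[
 \|\widehat M_k-M_k\|\le\sum_{0<i+l\le k}\|V_i\|\,\|F_{k-i-l}\|\,\|V_l\|
 \le4n(e^{2\delta}-1)c_k\le c_k/2 .
\]
We show by induction that $\|N_k\|\le5nc_k$. If this holds below $k$, then
\eqref{eq:divisors} gives
\[
 \|N_k-\widehat M_k\|\le5nc_k\sum_{g\le d\le k/2}\eta^{d-k}
 \le5\delta c_k\le c_k/4 .
\]
Thus $\|N_k-M_k\|\le3c_k/4$. This completes the induction, and shows that every
entry of $N_k$ is at least $c_k/4>0$.
\end{proof}

For positivity we use the theorem of Bender and Canfield \cite{BC}: if
$1,y_1,y_2,\ldots$ is a log-concave sequence of positive numbers and
$\Psi=\exp(\sum_{k\ge1}y_ku^k/k)$, then for all $m\ge1$
\begin{equation}\label{eq:BC}
 \Psi_{m-1}\Psi_{m+1}\le\Psi_m^2\le\frac{m+1}{m}\Psi_{m-1}\Psi_{m+1}.
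\end{equation}

\begin{lem}\label{lem:scalar}
Let $1<\eta<\lambda$. Let $P$ be a real polynomial with $P(0)=1$ and without
zeros in $|u|\le1/\lambda$. There is a series $t=\sum_{k\ge g}t_ku^k$ with
$t_k\ge0$, convergent in $|u|<1/\eta$, such that $P-t$ is $1-\lambda u$ times a
unit in this disc.
\end{lem}

\begin{proof}
We introduce a pole just beyond $1/\lambda$, then remove the unwanted zeros, and
finally remove the pole.

Choose $\kappa\in(\eta,\lambda)$ such that $P$ has no zero in $|u|\le1/\kappa$.
For $\nu\in(\kappa,\lambda)$, set
\[
 Q\egaldef(1-\nu u)P-\beta(\nu u)^g,\qquad
 \beta\egaldef P(1/\lambda)(1-\nu/\lambda)(\lambda/\nu)^g>0 .
\]
Then $Q(1/\lambda)=0$, and the polynomial $Q/(1-\lambda u)$ tends to $P$ as
$\nu\to\lambda$. Fix $\nu$ so that it has no zero in $|u|\le1/\kappa$. Near this
disc, $Q=(1-\lambda u)e^\chi$ with $\chi$ real and holomorphic.

Let $\Phi\egaldef(1-\lambda u)e^{\tilde\chi}$, where $\tilde\chi$ is a Taylor
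polynomial of $\chi$. If its degree is large, then $\Phi=Q+O(u^g)$, and Cauchy's
estimates on $|u|=1/\kappa$ give $\sum_j|\Phi_j-Q_j|\nu^{-j}\le\beta$. The
series
\begin{equation}\label{eq:pole}
 P-\frac{\Phi}{1-\nu u}=\frac{\beta(\nu u)^g+Q-\Phi}{1-\nu u}
\end{equation}
is then $O(u^g)$ and has nonnegative coefficients. The function $\Phi$ is
entire, and it is strictly negative on $[1/\nu,1/\eta]$.

For an integer $L\ge\max(g,\deg P)$, let
$y_k\egaldef\min(\nu^k,\nu^L\eta^{k-L})$. This sequence is log-concave and
$y_0=1$. The corresponding $\Psi$ is a unit in $|u|<1/\eta$, and it agrees with
$1/(1-\nu u)$ up to degree $L$. We take $t\egaldef P-\Phi\Psi$. Up to degree $L$
its coefficients are those of \eqref{eq:pole}. It remains to see that, for $L$
large, $(\Phi\Psi)_m\le0$ for every $m>L$.

Let $x_m\egaldef\Psi_{m-1}/\Psi_m$. By \eqref{eq:BC}, $x_m$ is nondecreasing and
$x_m/m$ is nonincreasing. We have $x_1=1/\nu$. The limit of $x_m$ is the radius
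of convergence of $\Psi$, which is at most $1/\eta$ because $\Psi_m\ge y_m/m$.
So $x_m\in[1/\nu,1/\eta]$. For $0\le j\le m$,
\[
 x_m^j\ \ge\ \frac{\Psi_{m-j}}{\Psi_m}=\prod_{i=0}^{j-1}x_{m-i}
 \ \ge\ x_m^j\prod_{i=0}^{j-1}\Bigl(1-\frac im\Bigr)
 \ \ge\ x_m^j\Bigl(1-\frac{j^2}m\Bigr).
\]
The two outer bounds also hold for $j>m$, with $\Psi_{m-j}=0$. Therefore
\[
 \Bigl|\frac{(\Phi\Psi)_m}{\Psi_m}-\Phi(x_m)\Bigr|
 \le\frac1m\sum_jj^2|\Phi_j|\eta^{-j}.
\]
The last sum is finite and independent of $L$, while $\Phi(x_m)$ is at most the
maximum of $\Phi$ on $[1/\nu,1/\eta]$, which is negative. This proves the claim
for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
For (i), add isolated vertices until Lemma~\ref{lem:interp} applies to the model
\eqref{eq:ising}, with the list $\mu\Lambda$. The eigenvalues of $W$ are
$\pm\mu$. In the variable $u$, $\det(H+\Sigma)$ is therefore $\pi_\Lambda(u)$
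times a unit of the unit disc. Lemma~\ref{lem:round}, with $\eta=1$ and
$M=-\Sigma$, and Hurwitz's theorem give the result.

For (ii), we may assume $\eps$ so small that all the moduli in
$\{\lambda\}\cup\Lambda$ exceed $1+\eps$. Put $\eta\egaldef1+\eps/2$. Choose
$\kappa\in(\eta,\lambda)$ larger than $\lambda_1(G)$ and than the moduli in
$\Lambda$, and let $\mathcal D$ be the closed disc $|u|\le1/\kappa$. On
$\mathcal D$, neither $\det H$ nor $\pi_\Lambda$ vanishes. We look for a series
$M$ which satisfies \eqref{eq:margin} and such that $\det(H-M)$ is
$(1-\lambda u)\pi_\Lambda$ times a unit in $|u|<1/\eta$.

\emph{Factorization near $\mathcal D$.} Let $\one$ be the vector of ones. Adding
an isolated vertex increases $\gamma\egaldef\one\T H^{-1}\one$ by $1$. We may
thus assume that $n\ge2$ and that $\gamma$ has no zero in $\mathcal D$. From now
on $n$ is fixed. We are free to increase $g$.

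Use an orthonormal basis of $\R^n$ whose first vector is $\one/\sqrt n$, and let
$K$ be the block of $H$ on the other vectors. By Cramer's rule,
$\det K=\gamma\det H/n$, which has no zero in $\mathcal D$. On a slightly larger
disc, block elimination gives
\[
 H=\Gamma\T\begin{pmatrix}h&0\\0&K\end{pmatrix}\Gamma,\qquad
 \Gamma=\begin{pmatrix}1&0\\\xi&I\end{pmatrix},\qquad h=n/\gamma,
\]
with $\xi$ real and holomorphic. Let $Z$ solve $Z'=-\frac12K^{-1}K'Z$,
$Z(0)=I$, where the prime denotes $d/du$. Then $(Z\T KZ)'=0$, so $Z\T KZ=I$.
With $D\egaldef\diag(\pi_\Lambda,1,\ldots,1)$ and $U\egaldef D^{-1/2}Z^{-1}$, we
obtain $K=U\T DU$.

\emph{Placing $\Lambda$.} Let $\tilde h$, $\tilde\Gamma$ and $\Omega$ be the
Taylor polynomials of degree $g$ of $h$, $\Gamma$ and $U'U^{-1}$. Let $\tilde U$
solve $\tilde U'=\Omega\tilde U$, $\tilde U(0)=I$. It is entire and everywhere
invertible, and $\tilde U=U+O(u^g)$. By Gronwall's lemma, $\tilde U\to U$
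uniformly on $\mathcal D$ as $g\to\infty$. Put
\[
 \tilde F\egaldef\tilde\Gamma\T
 \begin{pmatrix}\tilde h&0\\0&\tilde U\T D\tilde U\end{pmatrix}\tilde\Gamma .
\]
The first row of $\tilde\Gamma$ is $(1,0)$. Hence, for any scalar function $s$,
\begin{equation}\label{eq:rankone}
 \det(\tilde F-s\,\one\one\T)=(\tilde h-ns)\,\pi_\Lambda\,(\det\tilde U)^2 .
\end{equation}

The function $M^0\egaldef H-\tilde F$ is real, symmetric and holomorphic in the
unit disc. It is $O(u^g)$, and it tends to $0$ uniformly on $\mathcal D$ as
$g\to\infty$. Return to the basis of vertices. For large $g$, Cauchy's estimates
on the circles of radii $1/\kappa$ and $1/\eta$ give a constant $C_g\ge1$ such
that
\[
 |(M^0_k)_{ij}|\le c^0_k\egaldef\min(\kappa^k,C_g\eta^k),\qquad k\ge g .
\]

\emph{Placing $\lambda$.} Let $c^0\egaldef\sum_{k\ge g}c_k^0u^k$ and
\[
 P\egaldef(1-\eta u)(\tilde h-2nc^0).
\]
This is a polynomial, because $c^0_k=C_g\eta^k$ for large $k$, and $P(0)=1$. On
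$|u|\le1/\lambda$ we have $|c^0|\le\sum_{k\ge g}(\kappa/\lambda)^k\to0$ and
$\tilde h\to h$ as $g\to\infty$. Fix $g$ so large that $P$ has no zero there and
that the condition on $\delta$ in Lemma~\ref{lem:round} holds. Take $t$ from
Lemma~\ref{lem:scalar}, and set
\[
 c^1\egaldef\frac{t}{n(1-\eta u)},\qquad
 M\egaldef M^0+(2c^0+c^1)\one\one\T .
\]
For $k\ge g$, both sequences $c^0_k\eta^{-k}$ and $c^1_k\eta^{-k}$ are
nondecreasing. The first is at least $1$ and the second is nonnegative. The
entries of $M_k$ lie between $c^0_k+c^1_k$ and $3c^0_k+c^1_k$. So
\eqref{eq:margin} holds with $c_k=c^0_k+c^1_k$. By \eqref{eq:rankone},
\[
 \det(H-M)=\frac{P-t}{1-\eta u}\,\pi_\Lambda\,(\det\tilde U)^2,
\]
which is $(1-\lambda u)\pi_\Lambda$ times a unit in $|u|<1/\eta$.

Lemma~\ref{lem:round} now provides enlargements without signs, which are
connected and have minimum degree at least $2$. By Hurwitz's theorem, their
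spectra are eventually $(\eta,\eps/2)$-close, hence $(1,\eps)$-close, to
$\{\lambda\}\cup\Lambda$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined what a part of a factor graph, with its beliefs, imposes on
the spectrum of BP in the whole graph: it imposes its silent eigenvalues and, up
to approximation, nothing else. For pairwise models, no subgraph is therefore a
certificate of instability, however dense and strongly correlated. The law of
the variables and the beliefs at finitely many fixed points do not determine
which of these are stable either. For homogeneous pairwise systems, the lower
bound on $\lambda_1$ which underlies the sharpness of \eqref{eq:MLF} is the only
information that a subgraph gives about the spectrum of $A$ outside the unit
disc.

These are existence results about local stability. The extensions modify the
Bethe free energy, as they must in order to stabilize a saddle point
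\cite{Heskes}, and they may have further fixed points. Apart from
Proposition~\ref{prop:size}, we do not control their size or their degrees. We
do not know whether, for a fixed $\lambda>1$, the graphs of
Theorem~\ref{thm:hom}(ii) can have bounded degrees as $\eps\to0$ and
$g\to\infty$.

\end{document}
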